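# A Short Self-Contained Proof of Private Sublinear Average Degree Approximation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sivasubramaniam, Li and He showed that $O(\sqrt n/\alpha)$ degree queries give an $\epsilon$-edge differentially private $(2+\alpha+O(\frac{\alpha}{\epsilon\sqrt n}))$-approximation of the average degree of a graph. Most of the difficulty lies in a theorem of Feige, which their proof cites. This paper gives a short proof of the whole result, including Feige's theorem, for the same algorithm and query complexity. Underestimates are controlled by completing a square on each edge, and overestimates by the second moment of one exponential. The proof uses no degree classes, truncation, or reduction to two-valued random variables.

## 1 INTRODUCTION

An estimator for a large, sensitive network should read little of the graph and reveal little about any one edge. Sivasubramaniam, Li and He [16] met both goals for the *average degree* by adding Laplace noise to Feige's sampling estimator [6]. Their proof bounds the noise and takes the accuracy of the underlying estimator from [6].

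That accuracy rests on two facts about the mean degree of a sample of $s$ vertices. First, once $s$ is of order $\sqrt n/\alpha$, the mean rarely falls below a $1/(2+\alpha)$ fraction of the true average. Feige proves this by splitting the vertices by degree and bounding a variance. Second, with constant probability the mean is below $1+1/s$ times the true average. This is *Feige's inequality*. It was first proved by case analysis [6], then improved by moment methods [8, 10], and recently made sharp [7, 12, 14]; see also [5] for identical two-valued variables. The shortest self-contained proof we know is that of Milojević and Sudakov [13], following Han [9]. It reduces to two-valued variables and then uses two further lemmas to fix the variables one at a time.

Easier analyses are known, but they prove different statements. The classroom proof [11] discards the vertices of highest degree and replaces Feige's inequality by Markov's. It needs about $1/\alpha$ repetitions and a higher power of $1/\alpha$ in the query bound. The simple $(1+\alpha)$-estimator of [3, 4] and the private one of [1] use neighbor queries and do not reach $O(\sqrt n/\alpha)$ queries.

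In this work, we prove both facts directly, with the original dependence on $\alpha$ and $s$. Our contributions are the following:

- We derive the first fact, with an exponential tail, from one use of Cauchy–Schwarz and one algebraic identity.
- We derive the second from a one-variable inequality and the second moment method. We get the constant $1/64$ in place of the sharp $1/e$, which affects only the constant number of repetitions.
- We obtain a complete proof, with explicit constants, of the main result of [16] (Theorems 3 and 4 there and here).

The algorithm, the sensitivity bound and the balls-in-bins step come from [16]; we shorten the second and complete the third. Arguing privacy with the random coins fixed is formalized in [1]. The degree scale $\sqrt{2|E|}$ is familiar from [3, 4], and our Cauchy–Schwarz step is the classical bound on the largest adjacency eigenvalue. Applying the Paley–Zygmund argument to an exponential is a standard way to reverse Chernoff bounds; see, e.g., [17]. We are not aware of an earlier appearance of either proof in Section 3.2.

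**Organization.** Section 2 fixes notation and states the two sampling facts. Section 3 proves privacy and accuracy, then the sampling facts, and finally the separate bounded-degree result of [16]. Section 4 discusses extensions.

## 2 BACKGROUND

**Average Degree Approximation.** Graphs $G=(V,E)$ are simple and undirected, on a public set of $n\ge3$ vertices. The average degree is $d=2|E|/n$. A *sample* $S$ is a list of $s$ independent uniform vertices, and $d_S$ is the mean of their degrees. The following is our form of Feige's estimates [6]. It is proved in Section 3.2.

**Theorem 1.** *For every graph with $d>0$, every $s\ge1$ and every $0<\alpha\le1$,*

$$\text{(a)}\quad \Pr\Big[d_S\le \frac d{2+\alpha}\Big]\le \exp\Big(-\frac{\alpha s}{6}\sqrt{\frac dn}\Big),\qquad\quad \text{(b)}\quad \Pr\Big[d_S<\Big(1+\frac1s\Big)d\Big]\ge\frac1{64}.$$

**Differential Privacy.** Write $G\sim G'$ when one graph is obtained from the other by adding an edge.

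**Definition 1** (Edge Differential Privacy [15]). *An algorithm $A$ is $\epsilon$-edge-DP if $\Pr[A(G)\in R]\le e^\epsilon\Pr[A(G')\in R]$ whenever $G\sim G'$ and $R$ is a measurable set of outputs.*

The distribution $\mathrm{Lap}(b)$ has density $e^{-|x|/b}/(2b)$, so $\Pr[|\mathrm{Lap}(b)|>t]=e^{-t/b}$. Shifting the density by $\Delta$ changes it by a factor of at most $e^{|\Delta|/b}$, which gives the standard mechanism.

**Theorem 2** (Laplace Mechanism [2]). *If $\Delta>0$ and $|f(G)-f(G')|\le\Delta$ whenever $G\sim G'$, then $f(G)+\mathrm{Lap}(\Delta/\epsilon)$ is $\epsilon$-edge-DP.*

## 3 PRIVATE AVERAGE DEGREE APPROXIMATION

We analyze the estimator of [16] without changing it. For even $m$, the median may be fixed to be either middle value or their mean.

> **Algorithm 1** (Sivasubramaniam, Li and He). Input: $G$, positive integers $m,k,s$, and $\epsilon>0$.
>
> 1. Draw independent samples $S_{ij}$ of size $s$, for $1\le i\le m$ and $1\le j\le k$.
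> 2. Set $\tilde d_i=\min_j d_{S_{ij}}$ and $\tilde d=\operatorname{median}_i\tilde d_i$.
> 3. Let $f_{\max}$ be the largest combined frequency of two distinct vertices within one sample.
> 4. Output $\hat d=\tilde d+\mathrm{Lap}\big(f_{\max}/(\epsilon s)\big)$.

### 3.1 Average Degree for General Graphs

**Theorem 3.** *For all $m,k,s$, Algorithm 1 is $\epsilon$-edge-DP.*

*Proof.* Fix the samples. This fixes $\Delta=f_{\max}/s$, and adding an edge raises each $d_{S_{ij}}$ by an amount in $[0,\Delta]$. A median of minima is nondecreasing in each argument, and it rises by exactly $\Delta$ when all its arguments do. Hence $\tilde d$ changes by at most $\Delta$. Theorem 2 gives the privacy inequality for these samples. Now average over the samples, whose distribution does not depend on $E$. □

We turn to accuracy.

**Theorem 4.** *Let $d\ge1$, $0<\alpha\le1$, $0<\delta<1$ and $c\ge3$. Take any $m\ge1$ and*

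$$k\ge64\ln\frac6\delta,\qquad s\ge 6\ln\Big(\frac{6k}\delta\Big)\frac{\sqrt n}{\alpha},\qquad\text{and put}\quad \eta=2c\ln\Big(\frac3\delta\Big)\frac{\alpha}{\epsilon\sqrt n}.$$

*With probability at least $1-\delta-p$, where $p=mkn\big(\frac{e}{c\alpha\sqrt n}\big)^c$,*

$$\frac d{2+\alpha}-\eta\ \le\ \hat d\ \le\ \Big(1+\frac1s\Big)d+\eta. \tag{1}$$

*The lower bound alone needs no assumption on $k$.*

*Proof.* Let $I=[\,d/(2+\alpha),\,(1+1/s)d\,]$. A minimum lies below $I$ only if one of its arguments does, and above $I$ only if all of them do. By Theorem 1,

$$\Pr[\tilde d_i\notin I]\le k\,e^{-\alpha s/(6\sqrt n)}+(63/64)^k\le\delta/3 .$$

For the lower bound alone, remove the upper end of $I$ and the second term. If $\tilde d\notin I$, then at least half of the $\tilde d_i$ lie outside $I$. By Markov's inequality, this has probability at most $2\delta/3$.

To bound the noise, let $r=\lceil c\alpha s/\sqrt n\rceil\ge c$. We may assume $c\alpha\sqrt n\ge e$, since otherwise $p>1$. The probability that some vertex occurs at least $r$ times in some sample is at most

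$$mkn\binom sr n^{-r}\le mkn\Big(\frac{es}{rn}\Big)^r\le p .$$

Outside this event, $f_{\max}\le2(r-1)\le 2c\alpha s/\sqrt n$. The noise then has scale at most $2c\alpha/(\epsilon\sqrt n)$, so its absolute value exceeds $\eta$ with probability at most $\delta/3$. A union bound gives (1). □

**The approximation ratio.** Fix $\delta,m,k$ and take $c=3$. Then $O(\sqrt n/\alpha)$ queries suffice, $\eta=O(\frac{\alpha}{\epsilon\sqrt n})$, and $p\le mk/(\alpha^3\sqrt n)$, which is $o(1)$ for fixed $\alpha$. More generally, if $\alpha\ge n^{-1/2+\gamma}$ for a constant $\gamma>0$, then $c=2/\gamma$ gives $p\le mk/n$. This covers the whole range in which the bound $f_{\max}=O(1)$ used in [16] holds.

Since $d\ge1$, the left side of (1) is at least $(1-3\eta)d/(2+\alpha)$. For $\eta\le1/6$ we have $(1-3\eta)^{-1}\le1+6\eta$, and therefore

$$\frac{d}{2+\alpha+18\eta}\ \le\ \hat d\ \le\ \Big(1+\frac1s+\eta\Big)d .$$

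The left inequality is the conclusion reached in [16]. The two ends differ by a factor of $2+\alpha+O(\eta+1/s)$. If $\epsilon\le1$, then $1/s\le\eta$; for larger $\epsilon$, the term $1/s$ is absorbed by using $\alpha/2$ in place of $\alpha$. So the ratio is $2+\alpha+O(\frac{\alpha}{\epsilon\sqrt n})$ even when errors on both sides are counted.

Two conditions above are implicit in [16]. Some lower bound on $d$ is necessary, because a sublinear sample cannot tell one edge from none; replacing $1$ by another positive constant changes only the constants. The ratio form also needs small $\eta$, because overwhelming noise makes $\hat d$ negative about half the time. Inequality (1) holds for every $\epsilon$.

### 3.2 Accuracy of a Single Sample

It remains to prove Theorem 1. For part (a), we give each vertex a weight between $0$ and $1$ instead of labeling it low or high degree.

*Proof of Theorem 1(a).* Put

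$$T=\sqrt{2|E|}=\sqrt{nd},\qquad y_v=\frac{\deg(v)}{T+\deg(v)} .$$

Cauchy–Schwarz over the $T^2$ ordered pairs of adjacent vertices gives

$$2\sum_{uv\in E}y_uy_v\le T\Big(\sum_{u,v\in V}y_u^2y_v^2\Big)^{1/2}=T\sum_v y_v^2. \tag{2}$$

Multiplying $Ty_v=\deg(v)(1-y_v)$ by $1-y_v$ shows that $Ty_v=\deg(v)(1-y_v)^2+Ty_v^2$. Sum over $v$ and apply (2):

$$T\sum_v y_v\ \ge\sum_{uv\in E}\Big[(1-y_u)^2+(1-y_v)^2+2y_uy_v\Big]=\sum_{uv\in E}\Big[1+(1-y_u-y_v)^2\Big]\ \ge\ \frac{nd}2 .$$

Since $e^{-x}\le1/(1+x)$ for $x\ge0$, a uniform vertex $v$ satisfies

$$\mathbb E\,e^{-\deg(v)/T}\le \mathbb E[1-y_v]\le1-\frac d{2T}\le e^{-d/(2T)} .$$

By independence and Markov's inequality,

$$\Pr[d_S\le x]\le e^{sx/T}\,\mathbb E\,e^{-sd_S/T}\le e^{-s(d/2-x)/T}.$$

Take $x=d/(2+\alpha)$, for which $d/2-x\ge\alpha d/6$. □

Part (b) uses only that degrees are nonnegative. We scale an exponential of the sample sum to have mean $2$ and show that its second moment is then bounded.

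*Proof of Theorem 1(b).* Let $X_1,\dots,X_s$ be the sampled degrees divided by $d$, and put $W=1+\sum_i(1-X_i)$. Then $\mathbb EW=1$, and the event in (b) is $W>0$.

The continuous function $\theta\mapsto\mathbb Ee^{\theta W}$ equals $1$ at $0$ and is at least $e^\theta$ by Jensen's inequality. So we can choose $0<\theta\le\ln2$ such that $Z=e^{\theta W}$ has mean $2$. The variable $U=e^{\theta(1-X_1)}$ lies in $(0,2]$ and has $\mathbb E\ln U=0$. On this interval,

$$u^2\le 6u-5-4\ln u ,$$

because the right side minus the left vanishes at $u=1$ and has derivative $2(u-1)(2-u)/u$. Taking expectations and using Bernoulli's inequality gives $\mathbb E[U^2]\le6\,\mathbb EU-5\le(\mathbb EU)^6$. By independence,

$$\mathbb E[Z^2]=e^{2\theta}\big(\mathbb E[U^2]\big)^s\le\big(e^\theta(\mathbb EU)^s\big)^6=(\mathbb EZ)^6=64 .$$

Finally, $Z\le1$ when $W\le0$, so Cauchy–Schwarz gives

$$1=\mathbb E[Z-1]\le\mathbb E\big[Z\,\mathbf 1_{W>0}\big]\le8\sqrt{\Pr[W>0]}. \qquad\square$$

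This completes the proof of the main result.

### 3.3 Average Degree for $D$-Bounded Graphs

The remaining theorem of [16] is independent of the results above. For completeness, we derive it by a standard hybrid argument.

**Theorem 5.** *Let $b>0$, $\beta=D/(sb)$ and $L_\pm=1-2/n+2e^{\pm\beta}/n$. On graphs of maximum degree at most $D$, the estimator $d_S+\mathrm{Lap}(b)$ is $s\ln(L_+/L_-)$-edge-DP.*

*Proof.* Given $G\sim G'$, switch the $s$ queries from $G$ to $G'$ one at a time. For one switch, fix an output $x$ and the other $s-1$ sampled vertices. Let $g(v)$ and $g'(v)$ be the output densities at $x$ before and after the switch, when the remaining vertex is $v$.

All degrees lie in $[0,D]$, so any two of these $2n$ numbers are within a factor $e^\beta$. Also, $g(v)=g'(v)$ for the $n-2$ vertices off the changed edge. Let $q$ be the mean of these common values. The means of $g$ and $g'$ over $V$ then both lie in $[qL_-,qL_+]$. Averaging over the other sampled vertices, each of the $s$ switches changes the density at $x$ by a factor of at most $L_+/L_-$. □

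## 4 DISCUSSION

The value of $T$ entered the proof of Theorem 1(a) only through (2). That inequality holds for any upper bound $T$ on the largest adjacency eigenvalue, and the tail bound is then $e^{-\alpha sd/(6T)}$. For $D$-bounded graphs one may take $T=D$. The proof of Theorem 1(b) also applies to independent nonnegative variables of mean one with different distributions, with products in place of powers. We have not optimized its constant, and it would be interesting to know how close so short an argument can come to $1/e$.
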